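# Instance-Optimal Learning of Stochastic and Adversarial Bandits under the Position-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank, a learner repeatedly places $m$ of $n$ items in a list and observes which ones are clicked. For the position-based model (PBM), Chen, Zhao and Li (2022) gave one algorithm with $T$-round regret $O(m\sqrt{nT})$ under adversarial clicks and $O(\frac{mn}{\Delta\Delta_\beta}\log T)$ under stochastic clicks, where $\Delta$ and $\Delta_\beta$ are the smallest item and position gaps. We improve both bounds with a single algorithm that needs neither the horizon nor any parameter of the environment. Its adversarial regret is $O(\sqrt{mnG^*}+mn\log(1+T/n))$, where $G^*\le mT$ is the number of clicks of the best list. Its stochastic regret is $O(H\log T)$ at every horizon, for an explicit instance complexity $H$ whose worst-case order is
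$$\frac{m}{\Delta\Delta_\beta}+\frac{n\min\{m,\Delta_\beta^{-1/2}\}}{\Delta}.$$
We also show that every algorithm with $O(\sqrt T)$ adversarial regret suffers $\Omega(H\log T)$ asymptotically, on every instance whose click probabilities are bounded away from one.

## Introduction

Search engines and recommender systems learn their rankings from clicks, and a click depends on both the item and the place where it is shown. The position-based model (PBM) expresses this by letting item $i$ at position $j$ be clicked with probability $\alpha_i\beta_j$. Online learning to rank (OLTR) under a fixed PBM admits logarithmic regret. If the clicks are arbitrary, the best possible regret grows as $\sqrt T$.

A best-of-both-worlds (BOBW) algorithm attains both rates without being told which environment it faces. Chen, Zhao and Li (2022) showed that follow-the-regularized-leader (FTRL) with Tsallis entropy does so under PBM. Their adversarial bound is minimax optimal. Their stochastic bound has no matching lower bound, and it exceeds that of the purely stochastic algorithm TopRank (Lattimore et al. 2018) by a factor $1/\Delta_\beta$. This leaves open how much stochastic regret a BOBW ranking algorithm must pay.

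We answer this question instance by instance. Let $g_{i,j}$ be the one-round regret of the best list that puts item $i$ at position $j$, and let $\sigma_{i,j}^2$ be the variance of the corresponding click. The answer is of order $H\log T$, where
$$H=\sum_{j=1}^m\sum_{i\ne j}\Big(1+\frac{\sigma_{i,j}^2}{g_{i,j}}\Big).\tag{1}$$

The upper bound has two ingredients. The first is a self-bounding constraint: under PBM, the regret of a list is at least half the *sum* of the gaps $g_{i,j}$ of its misplaced items. For general semi-bandits only the largest gap is available, which loses a factor $m$. The second is a regularizer that learns a separate curvature for each item–position pair at each dyadic scale of its display probability. It adapts to the variances without adding a logarithmic factor to the worst-case adversarial regret.

Our lower bound matches $H\log T$ up to a factor $O(\log\frac{e}{1-\alpha_1\beta_1})$, where $\alpha_1\beta_1$ is the largest click probability. This factor is a universal constant if, say, $\alpha_1\beta_1\le0.99$. In particular, dependence on $1/(\Delta\Delta_\beta)$ is unavoidable for BOBW algorithms, but its correct coefficient is $m$ rather than $mn$. Table 1 compares the results.

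| | Regret bound (stochastic) | Regret bound (adversarial) | Original model |
|---|---|---|---|
| Lattimore et al. (2018) | $O(\frac{mn}{\Delta}\log T)$ | – | General click model |
| Zimmert, Luo and Wei (2019) | $O(\frac{m^2n}{\Delta\Delta_\beta}\log T)$ | $O(m\sqrt{nT})$ | Semi-bandits |
| Chen, Zhao and Li (2022) | $O(\frac{mn}{\Delta\Delta_\beta}\log T)$ | $O(m\sqrt{nT})$ | PBM |
| Tsuchiya, Ito and Honda (2023) | $O\big(\sum_{i\ne j}(1+\frac{m\sigma_{i,j}^2}{g_{i,j}})\log T\big)+o(\log T)$ | $O(\sqrt{mnG^*\log T})$ | Semi-bandits |
| This work, upper bounds | $O\big(\sum_{i\ne j}(1+\frac{\sigma_{i,j}^2}{g_{i,j}})\log T\big)$ | $O(\sqrt{mnG^*})$ and $O(m\sqrt{nT})$ | PBM |
| This work, lower bounds | $\Omega(H\log T)$ | $\Omega(\sqrt{mnG^*})$ | PBM |

*Table 1: Guarantees specialized to PBM. Upper bounds in terms of $G^*$ omit additive terms logarithmic in $T$. The stochastic lower bound is asymptotic and concerns BOBW algorithms on instances with $\alpha_1\beta_1$ bounded away from one.*

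**Related Work.** Stochastic PBM was studied with known position bias by Lagrée, Vernade and Cappé (2016), and with unknown bias by Komiyama, Honda and Takeda (2017). GRAB (Gauthier et al. 2021) and UniRank (Gauthier, Gaudel and Fromont 2022) have logarithmic regret that is linear in $n$. These algorithms come with no adversarial guarantee. The adversarial problem goes back to Kale, Reyzin and Schapire (2010).

BOBW bandits were introduced by Bubeck and Slivkins (2012), and we use the self-bounding method of Wei and Luo (2018) and Zimmert and Seldin (2021). Zimmert, Luo and Wei (2019) extended it to semi-bandits and asked whether instance optimality is attainable there. Ito (2021) added data-dependent bounds. Recent work treats faster algorithms for $m$-sets (Chen et al. 2026) and baseline protection (Hu, Cai and Vlatakis-Gkaragkounis 2026).

The closest general result is that of Tsuchiya, Ito and Honda (2023). For PBM, we remove a factor $m$ from the variance term of their general stochastic bound, and a factor $\sqrt{\log T}$ from their adversarial bound in $G^*$. They also prove small-loss, variation and corruption bounds, which we do not consider. The logarithmic loss appears already for $m=1$. The variance-adaptive algorithm of Ito, Tsuchiya and Honda (2022) has a worst-case bound of $O(\sqrt{nT\log T})$, while the $O(\sqrt T)$ algorithms of Nguyen et al. (2025) have stochastic bounds that do not depend on the variances.

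## Setting

We use the model of Chen, Zhao and Li (2022), written with clicks $c_t=1-\ell_t$ in place of losses. Let $n\ge2$ and $1\le m\le n$. A list is an element of
$$\mathcal X=\Big\{X\in\{0,1\}^{n\times m}:\ \sum_iX_{i,j}=1\ \ \forall j,\quad \sum_jX_{i,j}\le1\ \ \forall i\Big\}.$$
In round $t$ the environment picks $c_t\in\{0,1\}^{n\times m}$, and the learner picks $X_t\in\mathcal X$. The learner then observes $c_{t,i,j}$ whenever $X_{t,i,j}=1$. Its pseudo-regret is
$$R(T)=G^*-\mathbb E\sum_{t=1}^T\langle X_t,c_t\rangle,\qquad G^*=\max_{X\in\mathcal X}\mathbb E\sum_{t=1}^T\langle X,c_t\rangle,$$
and $x^*$ denotes a list attaining $G^*$.

In the adversarial environment we assume only that $c_t$ and $X_t$ are conditionally independent given the history $\mathcal F_{t-1}$. This includes every sequence fixed in advance.

In the stochastic environment the entries of $c_t$ are independent of each other and of the past. Entry $(i,j)$ is Bernoulli with mean $\mu_{i,j}=\alpha_i\beta_j$ and variance $\sigma_{i,j}^2=\mu_{i,j}(1-\mu_{i,j})$. For the analysis we label items and positions so that $1\ge\alpha_1\ge\dots\ge\alpha_n\ge0$ and $1\ge\beta_1\ge\dots\ge\beta_m\ge\beta_{m+1}=0$. As in Chen, Zhao and Li (2022), we assume that
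$$\Delta=\min_{i\le\min\{m,n-1\}}(\alpha_i-\alpha_{i+1})>0,\qquad\Delta_\beta=\min_{j\le m}(\beta_j-\beta_{j+1})>0.$$
Thus $x^*_{i,j}=\mathbb 1\{i=j\}$, and a list has one-round regret $r(X)=\langle x^*-X,\mu\rangle$.

**Notations.** We write $a=(i,j)$ for a pair in $[n]\times[m]$, and $\sum_{i\ne j}$ for the sum over all such pairs with $i\neq j$. Let $\mathcal P=\mathrm{Conv}(\mathcal X)\cap(0,1)^{n\times m}$. It contains the matrix $\bar x$ with all entries $1/n$. Put $\rho(z)=\min\{z,1-z\}$ and $z_+=\max\{z,0\}$. The *average* of observations $Y_1,\dots,Y_r$ always means $\bar Y_r=(Y_1+\dots+Y_r)/(r+1)$, so $\bar Y_0=0$. The Bernoulli relative entropy is denoted by $\mathrm{kl}$.

## Algorithm

Our algorithm, multi-scale FTRL (MS-FTRL), is given in Algorithm 1. It partitions $(0,1)$ into *cells*. Each level $k\ge1$ has a lower and an upper cell, and each cell $J$ carries a convex function $\phi_J$ with values in $[0,1]$:
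$$\begin{aligned}
J&=\{z\le\tfrac12:\ 2^{-k-1}<z\le2^{-k}\},&\phi_J(z)&=\big(1-2^{k-1}z\big)_+^2,\\
J&=\{z>\tfrac12:\ 2^{-k-1}<1-z\le2^{-k}\},&\phi_J(z)&=\big(1-2^{k-1}(1-z)\big)_+^2.
\end{aligned}$$
Within a cell, both $z$ and $\rho(z)$ vary by a factor of at most two.

The algorithm keeps a weight $w_{t,a,J}\ge0$ for each pair and cell. Let $W_{t,j}=\sum_{i,J}w_{t,(i,j),J}$ be the total weight at position $j$. The regularizer is
$$\Psi_t(x)=-4\sum_a\log\big(x_a(1-x_a)\big)+\sum_{a,J}w_{t,a,J}\,\phi_J(x_a)+\sum_jW_{t,j}\Big(1-\sum_i\sqrt{x_{i,j}/n}\Big).\tag{2}$$

> **Algorithm 1: MS-FTRL**
>
> Set $\hat C_0=0$ and all weights $w_{1,a,J}=0$. For $t=1,2,\dots$:
>
> 1. Let $q_{t,a}$ be the average of all earlier observations of $a$.
> 2. Compute $x_t=\arg\max_{x\in\mathcal P}\ \langle x,\hat C_{t-1}+q_t\rangle-\Psi_t(x)$.
> 3. Let $J_{t,a}$ be the cell containing $x_{t,a}$. Let $p_{t,a}$ be the average of the observations of $a$ made in rounds $\tau<t$ with $J_{\tau,a}=J_{t,a}$.
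> 4. Sample $X_t\in\mathcal X$ with mean $x_t$ and observe the clicks.
> 5. Set $\hat c_{t,a}=p_{t,a}+X_{t,a}(c_{t,a}-p_{t,a})/x_{t,a}$, $\ \hat C_t=\hat C_{t-1}+\hat c_t$ and $y_t=\hat c_t-q_t$.
> 6. For each $a=(i,j)$, compute
> $$\lambda_{t,a}=\frac{1+w_{t,a,J_{t,a}}/8}{\rho(x_{t,a})^2}+\frac{W_{t,j}}{12\sqrt n\,x_{t,a}^{3/2}},\qquad s_{t,a}=\frac{y_{t,a}^2}{\lambda_{t,a}}.$$
> 7. Set $w_{t+1,a,J}=w_{t,a,J}+s_{t,a}\mathbb 1\{J=J_{t,a}\}$.

Here $\lambda_{t,a}$ is a lower bound on the curvature of the regularizer near $x_{t,a}$, and $s_{t,a}$ bounds the stability cost of the pair. Each unit of this cost is added both to the current cell and to the Tsallis term of the position. The cell terms will give the stochastic bound, and the Tsallis terms will give the adversarial bound.

Several components come from earlier work. Step 2 is optimistic FTRL (Rakhlin and Sridharan 2013), with running averages as predictions as in Ito, Tsuchiya and Honda (2022). A fixed log-barrier was used for stability by Bubeck, Cohen and Li (2018), and curvature near one by Zimmert, Luo and Wei (2019). Growing the regularizer by the stability cost is the principle of AdaHedge (de Rooij et al. 2014) and of stability–penalty matching (Ito, Tsuchiya and Honda 2024; Nguyen et al. 2025). Increments that depend on the current iterate appear in McMahan and Streeter (2010). What we add is the use of weights and averages local to a cell, and their coupling to the Tsallis terms.

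### Optimization

Only finitely many weights are nonzero in any round. The function $\Psi_t$ is separable, strictly convex and continuously differentiable, and it diverges when a coordinate tends to $0$ or $1$. Step 2 is therefore a convex program with $nm$ variables, $O(nm)$ linear constraints and a unique solution. We analyze the exact solution. Step 4 can be carried out by completing $x_t$ to a doubly stochastic matrix and sampling from a Birkhoff decomposition (Kale, Reyzin and Schapire 2010).

## Regret Analysis

We first bound the regret of MS-FTRL in the two environments, and then give the lower bounds.

### Upper Bounds

**Theorem 1.** *In the adversarial environment, for every $T\geq1$, MS-FTRL satisfies*
$$R(T)\le29\sqrt{mnG^*}+5mn\log(1+T/n)\le34\,m\sqrt{nT}.$$
*If $\mathbb E[c_{t,i,j}\mid\mathcal F_{t-1}]\le\beta_j$ for all $t,i,j$ and some constants $\beta_j$, then $\sqrt{mnG^*}$ can be replaced by $\sum_j\sqrt{n\beta_jT}$ in the first inequality.*

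The worst case is the minimax rate of Chen, Zhao and Li (2022), and the bound improves when clicks are rare. For example, suppose the examination probabilities are $\beta_j=1/j$ and the attractiveness changes arbitrarily. The leading term is then $O(\sqrt{mnT})$.

*Proof sketch.* Let
$$S=\sum_{t\le T}\sum_as_{t,a}=\sum_{a,J}w_{T+1,a,J}=\sum_jW_{T+1,j}.$$
We split the regret into a regularization penalty term and a stability term. Lemmas 4 and 5 in Appendix B bound them and give, in every environment,
$$R(T)\le5mn\log(1+T/n)+\tfrac52\,\mathbb E S.\tag{3}$$
The Tsallis part of $\lambda_{t,a}$ then yields $\sum_j\mathbb E W_{T+1,j}^2\le130nG^*$ whenever $R(T)\ge0$. Appendix B contains the full proof. ∎

For the stochastic environment we use the following gaps.

**Definition 1.** For $i\in[n]$ and $j\in[m]$ with $i\ne j$, let
$$g_{i,j}=\begin{cases}\displaystyle\sum_{b=j}^{\min\{i-1,m\}}(\beta_b-\beta_{b+1})(\alpha_b-\alpha_i),&i>j,\\[3mm]\displaystyle\sum_{b=i}^{j-1}(\beta_b-\beta_{b+1})(\alpha_i-\alpha_{b+1}),&i<j.\end{cases}$$
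Let $g_{j,j}=\min_{i\ne j}g_{i,j}$. Define $H$ by (1), and put
$$\bar H=\frac m{\Delta\Delta_\beta}+\frac{n\kappa}\Delta,\qquad\kappa=\min\{m,\Delta_\beta^{-1/2}\}.$$

The gap $\Delta_{i,j}$ of Chen, Zhao and Li (2022) is a single term of the sum defining $g_{i,j}$, namely $b=j$ if $i>j$ and $b=j-1$ if $i<j$. By Lemma 2(b) below, the full sum is the semi-bandit gap of Kveton et al. (2015). These larger gaps still satisfy a self-bounding constraint with constant $1/2$. Write $N_a=\mathbb E\sum_{t\le T}|X_{t,a}-x^*_a|$.

**Lemma 1.** *In the stochastic environment, every algorithm satisfies*
$$R(T)\ge\frac12\sum_{i\ne j}g_{i,j}N_{i,j}\ge\frac14\sum_ag_aN_a.$$

This follows from the first part of the next lemma, which is proved in Appendix A.

**Lemma 2.** *The gaps have the following properties.*

*(a) Every $X\in\mathcal X$ satisfies $r(X)\ge\frac12\sum_{i\ne j}g_{i,j}X_{i,j}$.*

*(b) For $i\ne j$, we have $g_{i,j}=\min\{r(X):X\in\mathcal X,\ X_{i,j}=1\}$. Moreover, $\mu_{i,j}+g_{i,j}\le\alpha_k\beta_k$ with $k=\min\{i,j\}$.*

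*(c) $\sum_a\sigma_a^2/g_a\le2H$, where the sum includes the diagonal pairs.*

*(d) $H\le4\bar H$ and $\sum_{i\ne j}1/g_{i,j}\le4n/(\Delta\Delta_\beta)$.*

*Proof of Lemma 1.* Summing Lemma 2(a) over the rounds and taking expectations gives the first inequality. Columns sum to one, so $N_{j,j}=\sum_{i:i\ne j}N_{i,j}$. Hence $g_{j,j}N_{j,j}\le\sum_{i:i\ne j}g_{i,j}N_{i,j}$, which gives the second. ∎

We can now state the main result.

**Theorem 2.** *There is a universal constant $C_0$ such that, in every stochastic environment and for every $T\ge2$, MS-FTRL satisfies*
$$R(T)\le C_0H\lceil\log_2T\rceil=O\left(\Big(\frac m{\Delta\Delta_\beta}+\frac{n\min\{m,\Delta_\beta^{-1/2}\}}\Delta\Big)\log T\right).$$

There is no additional instance-dependent term. By Lemma 2(b), $1+\sigma_{i,j}^2/g_{i,j}\le1/g_{i,j}\le1/\Delta_{i,j}$. So $H$ is, term by term, at most the sum $\sum_{i\ne j}1/\Delta_{i,j}$ in Theorem 2 of Chen, Zhao and Li (2022). If all $\alpha_i$ are scaled towards zero by a common factor, that sum diverges while $H$ stays bounded. In terms of the minimal gaps, $\bar H$ is smaller than $mn/(\Delta\Delta_\beta)$ by a factor of at least $\frac12\min\{n,m^{3/2}\}$, because $\Delta_\beta\le1/m$.

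*Proof.* Let $L=\lceil\log_2T\rceil$. Lemma 6 in Appendix C shows that
$$\mathbb E S\le16mnL+12\sum_a\sigma_a\sqrt{2LN_a}.$$
We have $\log(1+T/n)\le L$ and $mn\le2m(n-1)\le2H$. Thus (3) and the Cauchy–Schwarz inequality give
$$R(T)\le90HL+30\sqrt{2L}\,\Big(\sum_a\frac{\sigma_a^2}{g_a}\Big)^{1/2}\Big(\sum_ag_aN_a\Big)^{1/2}.$$
By Lemmas 1 and 2(c), the last term is at most $120\sqrt{HL\,R(T)}\le\frac12R(T)+7200HL$. The claim follows with $C_0=14580$, and its second form follows from Lemma 2(d). ∎

**Remark.** Lemma 1 also improves the guarantee of the algorithm FTRL-PBM of Chen, Zhao and Li (2022). Their Theorem 1 gives
$$R(T)\le3m+2m\log T+\sum_t\sum_{i\ne j}3\sqrt{\mathbb E[x_{t,i,j}]/t}.$$
Double this inequality, subtract the first inequality of Lemma 1, and use $6\sqrt{z/t}-gz/2\le18/(gt)$. The result is
$$R(T)\le18(1+\log T)\sum_{i\ne j}\frac1{g_{i,j}}+4m\log T+6m=O\Big(\frac{n\log T}{\Delta\Delta_\beta}\Big).$$
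Our further gain from $\sum_{i\neq j}1/g_{i,j}$ to $H$, and the dependence on $G^*$, use the new algorithm.

### Lower Bounds

The next two theorems are proved in Appendix D.

**Theorem 3.** *Suppose that, for some $A>0$ and $\gamma\in(0,1)$, an algorithm has $R(T)\le AT^\gamma$ for all $T$ in every adversarial environment. Then in every stochastic environment with $\alpha_1\beta_1<1$,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{1-\gamma}2\sum_{i\ne j}\frac{g_{i,j}}{\mathrm{kl}(\mu_{i,j},\mu_{i,j}+g_{i,j})}\ge\frac{(1-\gamma)H}{4\log\frac e{1-\alpha_1\beta_1}}.$$
*Moreover, for all $2\le m\le n$ and $0<\Delta,\Delta_\beta\le\frac1{4m}$, some instance with these minimal gaps has $\alpha_1\beta_1=\frac34$ and $H\ge\frac3{32}\bar H$.*

Both forms of Theorem 2 are therefore tight for BOBW algorithms. Theorem 3 applies even if the algorithm knows $T$ and $\beta$. Letting $\Delta_\beta\to0$ shows that no such algorithm attains the $O(mn\log T/\Delta)$ bound of TopRank.

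**Theorem 4.** *Let $n\ge\max\{m+3,2m\}$ and $mn\le G\le mT/2$. For every algorithm there is an adversarial environment with $G^*\le G$ and $R(T)\ge\frac1{16}\sqrt{mnG}$.*

Hence the first bound of Theorem 1 has the optimal order once $G^*\ge mn\max\{1,\log^2(1+T/n)\}$.

## Conclusions

We determined the stochastic regret of BOBW ranking under PBM up to a constant factor, on every instance whose click probabilities are bounded away from one. The same algorithm is minimax optimal in the adversarial environment and adapts there to the number of clicks.

The contribution is theoretical: the constant $C_0$ is large and unoptimized, and we report no experiments. As $\alpha_1\beta_1\to1$, our upper and lower bounds differ by a factor of order $\log\frac e{1-\alpha_1\beta_1}$. It would be useful to find an analogue of Lemma 2(a) for other click models.

## A. Proof of Lemma 2

**Part (a).** Let $A_b$ be the set of items in the first $b$ positions of $X$. Summation by parts gives
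$$r(X)=\sum_{b=1}^m(\beta_b-\beta_{b+1})\,d_b,\qquad d_b=\sum_{i\in[b]\setminus A_b}\alpha_i-\sum_{i\in A_b\setminus[b]}\alpha_i.\tag{4}$$
The two index sets in $d_b$ have equal size. Items in the first have attractiveness at least $\alpha_b$, and items in the second have attractiveness at most $\alpha_{b+1}$. Therefore
$$d_b\ge\sum_{i\in A_b\setminus[b]}(\alpha_b-\alpha_i)\qquad\text{and}\qquad d_b\ge\sum_{i\in[b]\setminus A_b}(\alpha_i-\alpha_{b+1}),$$
and all summands are nonnegative. An item $i$ shown at position $j$ lies in $A_b\setminus[b]$ exactly when $j\le b<i$. It lies in $[b]\setminus A_b$ exactly when $i\le b<j$. Substituting each bound into (4), and dropping the items that are not shown, we get
$$r(X)\ge\sum_{i>j}g_{i,j}X_{i,j}\qquad\text{and}\qquad r(X)\ge\sum_{i<j}g_{i,j}X_{i,j}.\tag{5}$$
The mean of these two inequalities is (a).

**Part (b).** By (5), $X_{i,j}=1$ implies $r(X)\ge g_{i,j}$. For equality, put item $i$ at position $j$ and fill the other positions with the remaining items in increasing order of index.

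- If $i>j$, then $A_b=[b-1]\cup\{i\}$ for $j\le b<i$.
- If $i<j$, then $A_b=[b+1]\setminus\{i\}$ for $i\le b<j$.

For all other $b$ we have $A_b=[b]$, so (4) equals $g_{i,j}$. The second claim holds because $g_{i,j}\le\beta_j(\alpha_j-\alpha_i)$ for $i>j$, and $g_{i,j}\le(\beta_i-\beta_j)\alpha_i$ for $i<j$.

**Part (c).** For $1\le b\le\min\{m,n-1\}$, let $\delta_b=(\alpha_b-\alpha_{b+1})(\beta_b-\beta_{b+1})$. Then $g_{b+1,b}=\delta_b$, and also $g_{b,b+1}=\delta_b$ if $b<m$. The gap $g_{i,j}$ does not decrease as $i$ moves away from $j$ in either direction. Hence $g_{j,j}=\delta_b$ for some admissible $b\in\{j-1,j\}$.

Set $\mu_{i,m+1}=\sigma_{i,m+1}=0$ and $z=\mu_{b,b}-\delta_b$. Then
$$z+\mu_{b+1,b+1}=\mu_{b+1,b}+\mu_{b,b+1}.$$
Both terms on the right are at least $\mu_{b+1,b+1}$, so both lie in $[\mu_{b+1,b+1},z]$. The function $v(u)=u(1-u)$ is concave, so $v(z)+\sigma^2_{b+1,b+1}\le\sigma^2_{b+1,b}+\sigma^2_{b,b+1}$. It is also $1$-Lipschitz on $[0,1]$, so $\sigma_{b,b}^2\le v(z)+\delta_b$. Consequently
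$$\sum_j\frac{\sigma_{j,j}^2}{g_{j,j}}\le\sum_b\frac{\sigma_{b,b}^2+\sigma_{b+1,b+1}^2}{\delta_b}\le\sum_b\Big(1+\frac{\sigma_{b+1,b}^2+\sigma_{b,b+1}^2}{\delta_b}\Big)\le H.$$
The off-diagonal pairs contribute at most another $H$.

**Part (d).** For $i\ne j$ and $d=|\min\{i,m+1\}-j|$, Definition 1 gives $g_{i,j}\ge\Delta\Delta_\beta\,d(d+1)/2$. For fixed $i$, each value of $d$ occurs at most twice. Thus
$$\sum_{j:j\ne i}\frac1{g_{i,j}}\le\frac4{\Delta\Delta_\beta},$$
which proves the second claim. Since $\sigma_{i,j}^2+g_{i,j}\le1$ by (b), it also shows that the items $i\le m$ contribute at most $4m/(\Delta\Delta_\beta)$ to $H$.

Now let $i>m$ and $l=m-j$. Then
$$g_{i,j}\ge\Delta\sum_{b=j}^m(\beta_b-\beta_{b+1})(m+1-b)\ge\Delta\Big(\beta_j+\Delta_\beta\frac{l(l+1)}2\Big).\tag{6}$$
By (b), $\sigma_{i,j}^2+g_{i,j}\le\beta_j\le1$. So item $i$ contributes at most
$$\frac1\Delta\sum_{l=0}^{m-1}\frac1{1+\Delta_\beta l^2/2}\le\frac1\Delta\min\Big\{m,\ 1+\frac\pi{\sqrt{2\Delta_\beta}}\Big\}\le\frac{4\kappa}\Delta,$$
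where we compared the sum with an integral. Adding the contributions gives $H\le4\bar H$. ∎

## B. Proof of Theorem 1

### B.1 Preliminaries

When the round and the pair are clear, we drop their indices and write $\rho=\rho(x_{t,a})$. The quantities $x,p,q,\lambda$ and $J_{t,a}$ are $\mathcal F_{t-1}$-measurable.

If $X=0$, then $|y|=|p-q|\le1$. If $X=1$, then $xy=c-((1-x)p+xq)\in[-1,1]$. In both cases
$$s\le\rho^2y^2\le x^2y^2\le1.\tag{7}$$
Since $\hat c=c+(X/x-1)(c-p)$, the estimator is unbiased, and
$$\mathbb E[y^2\mid\mathcal F_{t-1},c_t]=(c-q)^2+\frac{1-x}x(c-p)^2\le\frac1x.\tag{8}$$

The next lemma follows from the standard update formula for a sample variance (Welford 1962).

**Lemma 3.** *Let $Y_1,\dots,Y_N\in[0,1]$ and $F_N(\theta)=\theta^2+\sum_{r\le N}(Y_r-\theta)^2$. For every $\theta$,*
$$\sum_{r=1}^N(Y_r-\bar Y_{r-1})^2\le\min\big\{2F_N(\theta),\ F_N(\theta)+\log(1+N)\big\}.$$

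*Proof.* We have $F_{r-1}(\theta)=\min F_{r-1}+r(\theta-\bar Y_{r-1})^2$. Adding $(Y_r-\theta)^2$ and minimizing gives $\min F_r=\min F_{r-1}+\frac r{r+1}(Y_r-\bar Y_{r-1})^2$. Hence $\sum_r\frac r{r+1}(Y_r-\bar Y_{r-1})^2\le F_N(\theta)$. The two bounds follow from $\frac r{r+1}\ge\frac12$ and from $\sum_{r\le N}\frac1{r+1}\le\log(1+N)$. ∎

Let $\Phi_t(C)=\max_{z\in\mathcal P}\{\langle z,C\rangle-\Psi_t(z)\}$. By unbiasedness, $R(T)=R_{pen}+R_{stab}$, where
$$\begin{aligned}R_{pen}&=G^*-\mathbb E\sum_t\big[\Phi_t(\hat C_t)-\Phi_t(\hat C_{t-1})\big],\\R_{stab}&=\mathbb E\sum_t\big[\Phi_t(\hat C_t)-\Phi_t(\hat C_{t-1})-\langle x_t,\hat c_t\rangle\big].\end{aligned}$$

### B.2 Regularization penalty term

**Lemma 4.** $R_{pen}\le5mn\log(1+T/n)+2\,\mathbb E S$.

*Proof.* On $\mathcal P$, the functions multiplying $w_{t,a,J}$ and $W_{t,j}$ in (2) take values in $[0,1]$. For $W_{t,j}$ this is the Cauchy–Schwarz inequality. Hence $\Psi_t\le\Psi_{t+1}$ and $\Psi_{T+1}\le\Psi_1+2S$ on $\mathcal P$. In particular, $\Phi_t\ge\Phi_{t+1}$. By Jensen's inequality in each column, $\bar x$ minimizes $\Psi_1$. For any fixed $u\in\mathcal P$, telescoping gives
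$$\sum_t\big[\Phi_t(\hat C_t)-\Phi_t(\hat C_{t-1})\big]\ge\Phi_{T+1}(\hat C_T)-\Phi_1(0)\ge\langle u,\hat C_T\rangle-\Psi_1(u)+\Psi_1(\bar x)-2S.$$

Take $u=(1-\varepsilon)x^*+\varepsilon\bar x$ with $\varepsilon=n/(n+T)$. Then $\mathbb E\langle u,\hat C_T\rangle\ge G^*-\varepsilon mT$. Whether $x_a^*$ is $0$ or $1$, we have $u_a(1-u_a)\ge\varepsilon\bar x_a(1-\bar x_a)$. Therefore $\Psi_1(u)-\Psi_1(\bar x)\le4mn\log(1+T/n)$. Finally, $\varepsilon mT\le mn\log(1+T/n)$ because $z/(1+z)\le\log(1+z)$. ∎

### B.3 Stability term

**Lemma 5.** $R_{stab}\le\frac12\mathbb E S$.

*Proof.* Write $\Psi_t(z)=\sum_a\psi_a(z_a)$ up to an additive constant. Let $D_a(z,x)=\psi_a(z)-\psi_a(x)-\psi_a'(x)(z-x)$. First-order optimality of $x_t$ gives, for every $z\in\mathcal P$,
$$\langle z,\hat C_{t-1}+q_t\rangle-\Psi_t(z)\le\langle x_t,\hat C_{t-1}+q_t\rangle-\Psi_t(x_t)-\sum_aD_a(z_a,x_{t,a}).$$
Add $\langle z,y_t\rangle$ to both sides, use $\langle x_t,\hat C_{t-1}\rangle-\Psi_t(x_t)\le\Phi_t(\hat C_{t-1})$, and maximize over $z$. This yields
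$$\Phi_t(\hat C_t)-\Phi_t(\hat C_{t-1})-\langle x_t,\hat c_t\rangle\le\sum_a\sup_{0<z<1}f_a(z),$$
where $f_a(z)=y_{t,a}(z-x_{t,a})-D_a(z,x_{t,a})$.

Fix $a=(i,j)$ and consider $I=(x-\rho,x+\rho)\subseteq(0,1)$. For $z\in I$ we have $\rho(z)\le2\rho$ and $z\le2x$. The second derivatives of the terms of $\psi_a$ on $I$ are bounded as follows.

- The barrier contributes at least $4/\rho(z)^2\ge1/\rho^2$.
- Let $J=J_{t,a}$ have level $k$. Since $2\rho\le2^{1-k}$, the function $\phi_J$ is quadratic on $I$. Since $\rho>2^{-k-1}$, it has $\phi_J''=4^k/2\ge1/(8\rho^2)$ there.
- The Tsallis term contributes $W_{t,j}/(4\sqrt n\,z^{3/2})\ge W_{t,j}/(12\sqrt n\,x^{3/2})$.

The remaining terms are convex, so $\psi_a$ is $\lambda$-strongly convex on $I$. For $z\in I$ it follows that
$$f_a(z)\le y(z-x)-\frac\lambda2(z-x)^2\le\frac{y^2}{2\lambda}=\frac s2.$$

By (7), $|y|\le1/\rho\le\lambda\rho$. For $z\ge x+\rho$ in $(0,1)$ we therefore have $f_a'(z)\le y-\lambda\rho\le0$. Likewise, $f_a'(z)\ge y+\lambda\rho\ge0$ for $z\le x-\rho$. So $f_a\le s/2$ on all of $(0,1)$, and summing over $t$ and $a$ proves the lemma. ∎

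Lemmas 4 and 5 together prove (3).

### B.4 Proof of Theorem 1

Fix a position $j$ and let $U_t=\sum_is_{t,i,j}=W_{t+1,j}-W_{t,j}$. By (7), the displayed item contributes at most $1$ to $U_t$. Every other item has $|y|\le1$ and contributes at most $x_{t,i,j}^2$. Hence $U_t\le2$, and (7) gives
$$U_t^2\le2\sum_ix_{t,i,j}^{3/2}y_{t,i,j}^2.$$
The definition of $\lambda$ gives $W_{t,j}U_t\le12\sqrt n\sum_ix_{t,i,j}^{3/2}y_{t,i,j}^2$. Therefore
$$W_{T+1,j}^2=\sum_t\big(2W_{t,j}U_t+U_t^2\big)\le26\sqrt n\sum_{t,i}x_{t,i,j}^{3/2}y_{t,i,j}^2.\tag{9}$$

Now fix a pair and drop its index. By (8) and $\mathbb E[X_t\mid\mathcal F_{t-1},c_t]=x_t$,
$$\mathbb E\sum_tx_t^{3/2}y_t^2\le\mathbb E\sum_tX_t(c_t-q_t)^2+\mathbb E\sum_t\frac{X_t(c_t-p_t)^2}{\sqrt{x_t}}.$$
Lemma 3 with $\theta=0$ bounds the first sum by $2\sum_tX_tc_t$. For the second sum, apply the same lemma separately to the observations made in each cell. Since $x_t$ varies by a factor of at most two in a cell, the second sum is at most $2\sqrt2\sum_tX_tc_t/\sqrt{x_t}$. Taking expectations, we get
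$$\mathbb E\sum_tx_t^{3/2}y_t^2\le5\,\mathbb E\sum_t\sqrt{x_t}\,c_t.$$
Insert this in (9) and use $\sqrt{nx}\le\frac n2(x+\frac1n)$. We obtain
$$\mathbb E W_{T+1,j}^2\le65nB_j,\qquad B_j=\mathbb E\sum_{t,i}\Big(x_{t,i,j}+\frac1n\Big)c_{t,i,j}.$$
By (3) and Jensen's inequality,
$$R(T)\le5mn\log(1+T/n)+\frac52\sum_j\sqrt{65nB_j}.$$

We may assume $R(T)\ge0$. The sum $\sum_jB_j$ is the expected number of clicks of the learner plus that of $\bar x$, so it is at most $2G^*$. The Cauchy–Schwarz inequality and $\frac52\sqrt{130}<29$ give the first inequality of the theorem. The second follows from $G^*\le mT$ and $\log(1+z)\le\sqrt z$. Under the additional assumption, $B_j\le2\beta_jT$, which proves the last claim. ∎

## C. The Weights in the Stochastic Environment

**Lemma 6.** *Let $T\ge2$ and $L=\lceil\log_2T\rceil$. In the stochastic environment, every pair $a$ satisfies*
$$\mathbb E\sum_Jw_{T+1,a,J}\le16L+12\sigma_a\sqrt{2LN_a}.$$

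*Proof.* Drop the index $a$ and write $\rho_t=\rho(x_t)$. For a cell $J$, let $\mathcal T_J=\{t\le T:x_t\in J\}$ and
$$Z_J=\sum_{t\in\mathcal T_J}\rho_t^2y_t^2,\qquad V_J=\mathbb E\sum_{t\in\mathcal T_J}\rho_t,\qquad M_J=\mathbb E\sum_{t\in\mathcal T_J}x_t(q_t-\mu)^2.$$
The event $t\in\mathcal T_J$ is $\mathcal F_{t-1}$-measurable. Since $\rho_t\le|x_t-x^*|=\mathbb E[\,|X_t-x^*|\mid\mathcal F_{t-1}]$, we have $\sum_JV_J\le N_a$. The second bound of Lemma 3, with $\theta=\mu$, gives
$$\sum_JM_J=\mathbb E\sum_tX_t\big[(c_t-q_t)^2-(c_t-\mu)^2\big]\le1+\log(1+T)\le3L.$$

We first bound the weight of a cell by $Z_J$. In a round $t\in\mathcal T_J$, this weight increases from $w$ to $w+s_t$, where $s_t\le1$ and $s_t(1+w/8)\le\rho_t^2y_t^2$. Its square thus increases by at most $s_t(2w+1)\le16\rho_t^2y_t^2$. Hence $w_{T+1,J}\le4\sqrt{Z_J}$.

Next we bound $\mathbb E Z_J$. Let $\omega=\sup_{z\in J}\rho(z)/z$. Then $\omega\le1$, and $\omega z\le4\rho(z)$ for all $z\in J$. By (8),
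$$\mathbb E Z_J\le\mathbb E\sum_{t\in\mathcal T_J}\rho_t^2(c_t-q_t)^2+\omega^2\,\mathbb E\sum_{t\in\mathcal T_J}X_t(c_t-p_t)^2.$$
The first term is at most $\sigma^2V_J+M_J$, because $\mathbb E[(c_t-q_t)^2\mid\mathcal F_{t-1}]=\sigma^2+(q_t-\mu)^2$ and $\rho_t^2\le\rho_t\le x_t$. For the second term, apply the first bound of Lemma 3 with $\theta=\mu$ to the observations made in $\mathcal T_J$. The term is then at most
$$\omega^2\Big(2+2\sigma^2\,\mathbb E\sum_{t\in\mathcal T_J}x_t\Big)\le2+8\sigma^2V_J.$$
Thus $\mathbb E Z_J\le2+M_J+9\sigma^2V_J$, and Jensen's inequality gives
$$\mathbb E w_{T+1,J}\le4\sqrt{2+M_J}+12\sigma\sqrt{V_J}.$$

There are $2L$ cells of level at most $L$. By the Cauchy–Schwarz inequality, their total expected weight is at most
$$4\sqrt{2L(4L+3L)}+12\sigma\sqrt{2LN_a}\le15L+12\sigma\sqrt{2LN_a}.$$
If $x_t$ lies in any other cell, then $\rho_t\le1/T$. In that case (7) and (8) give $\mathbb E[s_t\mid\mathcal F_{t-1}]\le\rho_t^2/x_t\le1/T$. All remaining cells together therefore have expected weight at most $1\le L$. ∎

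## D. Lower Bounds

Both proofs use environments with independent Bernoulli entries and a fixed mean matrix, not necessarily of rank one. These are valid adversarial environments. Let $\mu$ and $\mu'$ be two mean matrices that differ only at the pair $a$. Let $\pi$ and $\pi'$ be the expected fractions of the $T$ rounds in which $a$ is displayed under $\mu$ and $\mu'$. Then
$$T\pi\,\mathrm{kl}(\mu_a,\mu_a')\ge\mathrm{kl}(\pi,\pi').\tag{10}$$
Indeed, by the chain rule, the left side is the relative entropy between the two laws of the learner's actions and observations. Apply data processing to the event that $a$ is displayed in a uniformly random round. This is the change-of-measure argument of Lai and Robbins (1985), in the form given by Garivier, Ménard and Stoltz (2019).

*Proof of Theorem 3.* Fix an off-diagonal pair $a$ and put $\nu=\mu_a+g_a$. By Lemma 2(b), $\nu\le\alpha_1\beta_1<1$. For $0<\varepsilon<1-\nu$, obtain $\mu'$ by raising the mean of $a$ to $\nu+\varepsilon$.

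By Lemma 2(b), some list has value $\langle x^*,\mu\rangle+\varepsilon$ under $\mu'$. Every list avoiding $a$ still has value at most $\langle x^*,\mu\rangle$. The regret guarantee under $\mu'$ therefore gives $\varepsilon T(1-\pi')\le AT^\gamma$. Under $\mu$, the guarantee and Lemma 1 give $\pi=N_a/T\to0$. By (10),
$$N_a\,\mathrm{kl}(\mu_a,\nu+\varepsilon)\ge(1-\pi)\log\frac1{1-\pi'}-\log2\ge(1-\pi)\log\frac{\varepsilon T^{1-\gamma}}A-\log2.$$
Letting $T\to\infty$ and then $\varepsilon\to0$ shows that
$$\liminf_{T\to\infty}\frac{N_a}{\log T}\ge\frac{1-\gamma}{\mathrm{kl}(\mu_a,\nu)}.$$
Lemma 1 now gives the first inequality of the theorem.

For the second inequality, drop the index $a$ and put $h=g/(1-\mu)$. Then $1-h\ge1-\nu$, and
$$\begin{aligned}\mathrm{kl}(\mu,\nu)&=\int_\mu^\nu\frac{z-\mu}z\,dz+\int_\mu^\nu\frac{z-\mu}{1-z}\,dz\\&\le\frac{g^2}\nu+(1-\mu)\sum_{r\ge2}\frac{h^r}r\\&\le\frac{g^2}\nu+\frac{g^2}{1-\mu}\Big(\frac12+\log\frac1{1-\nu}\Big).\end{aligned}$$
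Since $g+\sigma^2\le\min\{\nu,2(1-\mu)\}$, we get
$$\mathrm{kl}(\mu,\nu)\le\frac{2g^2}{g+\sigma^2}\log\frac e{1-\alpha_1\beta_1}.$$
Summing the resulting lower bounds on $g/\mathrm{kl}(\mu,\nu)$ over the pairs proves the second inequality.

For the last claim, take
$$\alpha_i=\tfrac34-(\min\{i,m+1\}-1)\Delta,\qquad\beta_j=1-(j-1)\Delta_\beta.$$
All means lie in $[\frac38,\frac34]$, so all variances are at least $\frac3{16}$. The $2(m-1)\ge m$ pairs $(j+1,j)$ and $(j,j+1)$ with $j<m$ have gap $\Delta\Delta_\beta$. For $i>m$, both inequalities in (6) are equalities. Hence $g_{i,j}\le2\Delta$ whenever $m-j\le\Delta_\beta^{-1/2}$, which holds for at least $\kappa$ positions. Using $\kappa\le1/\Delta_\beta$, we conclude that
$$H\ge\frac3{16}\Big(\frac m{\Delta\Delta_\beta}+\frac{(n-m)\kappa}{2\Delta}\Big)\ge\frac3{32}\bar H.\qquad∎$$

*Proof of Theorem 4.* We use the construction of Chen, Zhao and Li (2022, Theorem 3) with a smaller base click rate. Put
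$$k=n-m+1,\qquad\theta=\frac G{2mT},\qquad\varepsilon=\frac14\sqrt{\theta k/T}.$$
The assumptions give $k\ge\max\{4,n/2\}$ and $\varepsilon\le\theta\le\frac14$. Consequently
$$\mathrm{kl}(\theta,\theta+\varepsilon)\le\frac{\varepsilon^2}{(\theta+\varepsilon)(1-\theta-\varepsilon)}\le\frac{2\varepsilon^2}\theta.$$
Draw a list $(u_1,\dots,u_m)$ uniformly at random, and give the pair $(i,j)$ the mean $\theta+\varepsilon\mathbb 1\{i=u_j\}$. Each such environment has $G^*=mT(\theta+\varepsilon)\le G$.

Fix $j$ and condition on all $u_{j'}$ with $j'\ne j$. Then $u_j$ is uniform on $k$ items. Consider the reference environment in which column $j$ has all means $\theta$ and the other columns are unchanged. Let $\pi_i$ be the expected fraction of rounds in which $(i,j)$ is displayed in that environment, so that $\sum_i\pi_i=1$.

By (10) and Pinsker's inequality, the corresponding fraction under $u_j=i$ is at most
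$$\pi_i+\sqrt{T\pi_i\varepsilon^2/\theta}=\pi_i+\tfrac14\sqrt{k\pi_i}.$$
Its mean over the $k$ possible items is at most $\frac1k+\frac14\le\frac12$. Each position therefore contributes at least $\varepsilon T/2$ to the regret averaged over $u$. For some $u$,
$$R(T)\ge\frac{m\varepsilon T}2=\frac18\sqrt{\frac{mkG}2}\ge\frac1{16}\sqrt{mnG}.\qquad∎$$
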